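# Complete norm scalarizations in convex multiobjective optimization and their optimal smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the multiobjective duality scheme of Boţ, Grad and Wanka can achieve with a fixed strongly increasing norm and a variable reference point. For every closed convex pointed ordering cone $K\subseteq\mathbb R^k$ with non-empty interior we obtain a single norm that reaches all properly efficient solutions of all convex problems whose objective is bounded from below. The duality map of this norm is Lipschitz continuous and sends $K$ homeomorphically onto $K^*$. This smoothness is optimal: when $k\ge3$, for a dense set of cones no finite family of strongly increasing $C^2$ gauges reaches all these solutions. For the cone over a cube, at least $2^{k-2}/(k-1)$ such gauges are needed if they are required to be real analytic.

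**Keywords.** Multiobjective duality; properly efficient solutions; norm scalarization; duality map; self-dual cones

**AMS subject classification (2020).** 46B40, 49N15, 52A41, 90C29

## 1 Introduction

A common way to solve a multiobjective optimization problem is to choose a reference point lying below all attainable values and to look for the attainable value closest to it. If the distance comes from a norm that is strongly increasing on the ordering cone $K$, the outcome is an efficient solution (cf. [13, 18]). Boţ, Grad and Wanka (cf. [4], see also [3]) built a duality theory on an arbitrary family $\mathcal S$ of convex $K$-strongly increasing functions. In [4, Section 4.4] they specialized it to the translates of one fixed norm or gauge. Their strong duality statement covers the solutions that minimize some member of the family, but it does not say which solutions these are.

We call a gauge *complete* if its translates reach all properly efficient solutions of all convex problems bounded from below. No family $\mathcal S$ can reach more in the interior of its domain. The Euclidean norm turns out to be complete exactly when $K$ is self-dual. Changing the inner product does not settle the matter, as many cones are self-dual under no inner product (cf. [12]).

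Our main result is that every closed convex pointed cone with non-empty interior has a complete norm of class $C^{1,1}$ outside the origin. We also show that in every dimension $k\geq3$ there are cones for which $C^{1,1}$ cannot be replaced by $C^2$, even if finitely many gauges may be combined. For real analytic gauges we give an exponential lower bound on a polyhedral cone.

In the characterizations by norms that we know for general cones, the scalarization function changes its shape with the solution. This is the case for Jahn (cf. [13]), Weidner (cf. [17]) and Günther, Khazayel, Strugariu and Tammer (cf. [10]). Ararat, Ulus and Umer (cf. [1]) keep the norm fixed, but they work with weakly efficient solutions.

Geometrically, we need a homogeneous convex function whose gradient is a bijection of $K$ onto $K^*$, and here the closest results come from optimal transport. Gradient maps between bounded convex domains that transport suitable positive densities are Hölder continuous by a theorem of Caffarelli (cf. [5]). For Dini continuous densities, Collins and Tong obtained every exponent below one (cf. [7]). Collins, Firester and Tong showed that such maps are never Lipschitz between polytopes with different face numbers [6, Corollary 1.5]. They also study homogeneous transport between cones, but their explicit existence criterion [6, Theorem 1.7] excludes the pair $(K,K^*)$. We prescribe no densities, and we obtain a Lipschitz map for every such pair.

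Section 2 recalls the duality scheme and reduces completeness, by elementary arguments, to a condition on subgradients. The complete norm is obtained in Section 3. The lower bounds for particular classes of gauges follow in Section 4, and Section 5 sums up.

## 2 Preliminaries and the reach of the general scalarization

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. The indicator function of a set $X$ is $\delta_X$, and $f_X^*(u)=\sup_{x\in X}\{u^Tx-f(x)\}$. The index is omitted when $X$ is the whole space.

Throughout, $k\ge2$ and $K\subseteq\mathbb R^k$ is a *proper* cone, i.e. it is closed, convex and pointed and has a non-empty interior. Its dual cone $K^*$ is also proper, and
$$\operatorname{int}(K^*)=\{\lambda:\lambda^Tw>0\ \ \forall w\in K\setminus\{0\}\}.$$
We fix a vector $e$ with $e+2B\subseteq K$.

**Definition 1.** A real-valued function $s$ is *$K$-increasing* on a set $D$ if $s(y+w)\ge s(y)$ whenever $y,y+w\in D$ and $w\in K$. It is *$K$-strongly increasing* on $D$ if this inequality is strict for $w\ne0$.

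**Remark 1.** Let $s$ be convex and $K$-increasing on a convex set $D$, let $z\in\operatorname{int}(D)$ and let $\lambda\in\partial s(z)$. For $w\in K$ and small $t>0$ we have $t\lambda^Tw\ge s(z)-s(z-tw)$. Hence $\lambda\in K^*$, and $\lambda\in\operatorname{int}(K^*)$ if $s$ is $K$-strongly increasing.

**Definition 2.** A *gauge* is a sublinear function $\gamma:\mathbb R^k\to[0,+\infty)$. It is *admissible* if it is $K$-strongly increasing on $K$. Its *duality map* is $J_\gamma=\nabla(\gamma^2/2)$, wherever this gradient exists.

Admissible gauges are those used in [4, Section 4.4]. They are positive on $K\setminus\{0\}$.

Besides the usual subdifferential calculus we use two known facts.

* A proper closed convex function has an $L$-Lipschitz gradient on $\mathbb R^k$ if and only if its conjugate is strongly convex with modulus $1/L$ [16, Proposition 12.60].
* If differentiable convex functions on $\mathbb R^k$ converge pointwise to a differentiable convex function, then their gradients converge uniformly on compact sets [15, Theorem 25.7].

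### 2.2 Complete families of gauges

Let $X\subseteq\mathbb R^n$ be non-empty and convex, and let $C\subseteq\mathbb R^m$ be a convex cone containing $0$. Let $F:X\to\mathbb R^k$ be $K$-convex and let $g:X\to\mathbb R^m$ be $C$-convex. We consider
$$(P_v)\qquad \operatorname*{v-min}_{x\in\mathcal A}F(x),\qquad \mathcal A=\{x\in X:g(x)\in-C\}.$$
We always assume that $F(X)\subseteq D:=b+K$ for a given $b\in\mathbb R^k$.

Let $\mathcal S$ be a family of convex $K$-strongly increasing functions on $D$. A point $\bar x\in\mathcal A$ is *$\mathcal S$-properly efficient* if it minimizes $s\circ F$ on $\mathcal A$ for some $s\in\mathcal S$. For the linear family
$$\mathcal S_l=\{y\mapsto\lambda^Ty:\lambda\in\operatorname{int}(K^*)\}$$
we simply say *properly efficient*. A family $\Gamma$ of admissible gauges generates
$$\mathcal S_\Gamma=\{\gamma(\cdot-a):\gamma\in\Gamma,\ a\in b-K\}.$$

Put $\kappa(\alpha,\beta,u)=-(\beta^TF)_X^*(u)-(\alpha^Tg)_X^*(-u)$. The dual problem $(D_{\mathcal S})$ of [4] maximizes $z$, with respect to $K$, over all $(z,s,\alpha,\beta,u)\in D\times\mathcal S\times C^*\times K^*\times\mathbb R^n$ satisfying $s(z)+s_D^*(\beta)\le\kappa(\alpha,\beta,u)$. This constraint can be written as
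$$\sup_{y\in D}\big\{\beta^Ty-(s(y)-s(z))\big\}\le\kappa(\alpha,\beta,u).\tag{1}$$
Denote by $Z(\mathcal S)$ the set of feasible values $z$.

Since $\operatorname{int}(D)-\operatorname{int}(K)=\mathbb R^k$, the constraint qualification of [4] reduces to
$$(CQ)\qquad \exists x'\in\operatorname{ri}(X):\ g(x')\in-\operatorname{ri}(C).$$
By [4, Theorem 4], if $(CQ)$ holds and $\bar x$ is $\mathcal S$-properly efficient, then $(D_{\mathcal S})$ has an efficient solution with value $F(\bar x)$. The next statement bounds the reach of that theorem. The subgradient argument in (b) is standard (compare [19]).

**Proposition 1.** *Let $\bar x\in\mathcal A$.*

(a) *If $F(\bar x)\in Z(\mathcal S)$, then $\bar x$ is $\mathcal S$-properly efficient.*

(b) *If $\bar x$ is $\mathcal S$-properly efficient and $F(\bar x)\in\operatorname{int}(D)$, then $\bar x$ is properly efficient.*

**Proof.** Let $z=F(\bar x)$.

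(a) For $x\in\mathcal A$ the Fenchel–Young inequality gives $\kappa(\alpha,\beta,u)\le\beta^TF(x)$. Taking $y=F(x)$ in (1), we obtain $s(z)\le s(F(x))$.

(b) Some $s\in\mathcal S$ attains its minimum over the convex set $F(\mathcal A)+K\subseteq D$ at $z\in\operatorname{int}(D)$. Hence there is $\lambda\in\partial s(z)$ with $\lambda^T(y-z)\ge0$ on this set. By Remark 1, $\lambda\in\operatorname{int}(K^*)$. □

The interiority condition is automatic when $F(X)\subseteq b+\operatorname{int}(K)$, which can be arranged by lowering $b$.

**Definition 3.** A family $\Gamma$ of admissible gauges is *complete* if, for every problem $(P_v)$ and every $b$ as above, each properly efficient solution is $\mathcal S_\Gamma$-properly efficient. A gauge $\gamma$ is complete if $\{\gamma\}$ is. The set of *weights* of $\Gamma$ is
$$W(\Gamma)=\{t\mu:\ t>0,\ \mu\in\partial\gamma(v),\ v\in\operatorname{int}(K),\ \gamma\in\Gamma\}.$$

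By Remark 1, $W(\Gamma)\subseteq\operatorname{int}(K^*)$.

Completeness can be tested on one problem. Let $(P_B)$ be the problem with $X=e+B$, $F(x)=x$, $g=0$, $C=\{0\}$ and $b=0$. It satisfies $(CQ)$, and its properly efficient solutions are the points $x_\lambda=e-\lambda/|\lambda|$ with $\lambda\in\operatorname{int}(K^*)$.

**Theorem 1.** (completeness criterion) *A family $\Gamma$ of admissible gauges is complete if and only if $W(\Gamma)=\operatorname{int}(K^*)$. Moreover, the solution $x_\lambda$ of $(P_B)$ is $\mathcal S_\Gamma$-properly efficient if and only if $\lambda\in W(\Gamma)$.*

**Proof.** Let $\lambda\in W(\Gamma)$, say $t\lambda\in\partial\gamma(v)$ with $t>0$, $\gamma\in\Gamma$ and $v\in\operatorname{int}(K)$. Given $z\in D$, the point $a=z-rv$ belongs to $b-K$ for large $r>0$. As $\partial\gamma(rv)=\partial\gamma(v)$, the function $s=\gamma(\cdot-a)\in\mathcal S_\Gamma$ satisfies
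$$s(y)-s(z)\ge t\lambda^T(y-z)\qquad\forall y\in D.\tag{2}$$
Taking $z=F(\bar x)$ shows that every minimizer $\bar x$ of $\lambda^TF$ on $\mathcal A$ is $\mathcal S_\Gamma$-properly efficient.

Conversely, suppose that $x_\lambda$ minimizes $\gamma(\cdot-a)$ on $e+B$ for some $\gamma\in\Gamma$ and $a\in-K$. The normal cone of the ball at $x_\lambda$ is $-\mathbb R_+\lambda$. Hence $t\lambda\in\partial\gamma(x_\lambda-a)$ for some $t\ge0$. Since $x_\lambda-a\in\operatorname{int}(K)$, Remark 1 gives $t>0$, so $\lambda\in W(\Gamma)$. Both assertions follow. □

A complete family also reproduces the interior dual values of every other scalarization. No constraint qualification is needed for this.

**Theorem 2.** (comparison of the duals) *Let $\Gamma$ be complete. For every family $\mathcal S$ of convex $K$-strongly increasing functions on $D$,*
$$Z(\mathcal S)\cap\operatorname{int}(D)\subseteq Z(\mathcal S_l)\subseteq Z(\mathcal S_\Gamma).$$

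**Proof.** Let (1) hold with $z\in\operatorname{int}(D)$, and abbreviate its right-hand side to $\kappa$. Taking $y=z$ gives $\beta^Tz\le\kappa$.

If $\beta^Tz=\kappa$, then (1) says that $\beta\in\partial s(z)$. Thus $\beta\in\operatorname{int}(K^*)$, and (1) holds for the linear function with weight $\beta$.

If $\beta^Tz<\kappa$, take the weight $\beta+\varepsilon\lambda_0$ with $\lambda_0\in\operatorname{int}(K^*)$. The left-hand side of (1) becomes $\beta^Tz+\varepsilon\lambda_0^T(z-b)$, which is at most $\kappa$ for small $\varepsilon>0$. This proves the first inclusion.

Now let (1) hold at some $z\in D$ for the linear function with weight $\lambda\in\operatorname{int}(K^*)$. Choose $t$ and $s$ as in (2). Since $\kappa$ is positively homogeneous, (1) remains true when $\lambda,\alpha,\beta,u$ are all multiplied by $t$. By (2), the element $(z,s,t\alpha,t\beta,tu)$ is then feasible for $(D_{\mathcal S_\Gamma})$. □

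## 3 A complete norm for an arbitrary proper cone

Admissibility and completeness pull in opposite directions. For instance, on $\mathbb R^k_+$ the subgradients of the maximum norm generate all weights, but this norm is not strongly increasing. Adding a positive multiple of the $l^1$ norm makes it strongly increasing and removes the weights near the boundary of the cone.

We reconcile the two requirements by perturbing in turn a function and its conjugate. This idea comes from Asplund's averaging of norms (cf. [2]), and the use of Baire's theorem in that context comes from Fabian, Zajíček and Zizler (cf. [8]). The additional task here is to keep the image of $K$ exactly equal to $K^*$ while increasing the Lipschitz constant of the gradient by an arbitrarily small amount.

An invertible linear change of coordinates $M$ replaces $K$, $K^*$ and $J_\gamma$ by $MK$, $M^{-T}K^*$ and $M^{-T}J_\gamma M^{-1}$. Taking as coordinates $k$ independent elements of $K^*$, we may therefore assume in the proofs of this section that
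$$K\subseteq\mathbb R^k_+\subseteq K^*.\tag{3}$$
With $e$ chosen in these coordinates, put $T=ee^T+I$ and $p(\lambda)=\frac12\lambda^TT\lambda$. For $\lambda\in K^*$ we have $e^T\lambda\ge2|\lambda|$, whence
$$T\lambda+|\lambda|B\subseteq(e^T\lambda)(e+B)\subseteq K.\tag{4}$$

Call $q$ *2-homogeneous* if $q(0)=0$ and $q(rv)=r^2q(v)$ for $r>0$. Let $\mathcal V$ be the Banach space of 2-homogeneous $C^1$ functions on $\mathbb R^k$, with the norm $\|\varphi\|=\max_{v\in B}|\nabla\varphi(v)|$.

**Definition 4.** For $L>0$, let $\mathcal F_L$ be the set of convex $\varphi\in\mathcal V$ whose gradient is $L$-Lipschitz and satisfies
$$\nabla\varphi(\mathbb R^k)=\nabla\varphi(K)=K^*.$$

**Proposition 2.** *Every $\varphi\in\mathcal F_L$ is non-negative and vanishes exactly on $-K$. Moreover,*
$$\nu(\varphi):=\min\{|\nabla\varphi(v)|:v\in K,\ |v|=1\}>0.$$

**Proof.** We have $\varphi(0)=0$ and $\nabla\varphi(0)=0$, so $\varphi\ge0$. Euler's identity $2\varphi(v)=\nabla\varphi(v)^Tv$ gives $\varphi\le0$ on $-K$.

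If $v\notin-K$, choose $\lambda\in K^*$ with $\lambda^Tv>0$ and $y$ with $\nabla\varphi(y)=\lambda$. The gradient inequality at $ry$ yields $\varphi(v)\ge r\lambda^Tv-r^2\varphi(y)$, which is positive for small $r>0$. The last assertion follows from Euler's identity and the pointedness of $K$. □

For a closed convex 2-homogeneous function $q:\mathbb R^k\to[0,+\infty]$ and $t>0$, define
$$R_tq=(q^*+tp+\delta_{K^*})^*.$$

**Proposition 3.** *The function $R_tq$ is convex and belongs to $\mathcal V$. Its gradient is $(1/t)$-Lipschitz and takes values in $K^*$. Furthermore:*

(a) *if $q$ has an $L$-Lipschitz gradient on $\mathbb R^k$, then so does $R_tq$;*

(b) *$R_tq\le q$, and $q\le q'$ implies $R_tq\le R_tq'$;*

(c) *if $\lambda\in K^*\cap\partial q(v)$, then $\nabla(R_tq)(v+tT\lambda)=\lambda$ and $R_tq(v)\ge q(v)-tp(\lambda)$.*

**Proof.** The function $\theta=q^*+tp+\delta_{K^*}$ is proper, closed and 2-homogeneous, and its domain lies in $K^*$. It is strongly convex with modulus $t$, and in case (a) also with modulus $1/L$. This proves the first assertions and (a). Part (b) holds because conjugation reverses inequalities and $q^{**}=q$.

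In (c) we have $v\in\partial q^*(\lambda)$, so $v+tT\lambda\in\partial\theta(\lambda)$. This gives the gradient formula. Finally, $\theta^*(v)\ge\lambda^Tv-\theta(\lambda)=q(v)-tp(\lambda)$. □

We measure the failure of $\nabla\varphi$ to be injective on $K$ by
$$\omega(\varphi)=\max\{|v-v'|:\ v,v'\in K\cap B,\ \nabla\varphi(v)=\nabla\varphi(v')\}.$$
Since $K\cap B$ is compact, $\omega$ is upper semicontinuous on $\mathcal V$. The following approximation result is the main step.

**Proposition 4.** *For every $\varphi\in\mathcal F_L$ and $\eta>0$ there is $\tilde\varphi\in\mathcal F_{L+\eta}$ such that $\|\tilde\varphi-\varphi\|<\eta$ and $\omega(\tilde\varphi)<\eta$.*

**Proof.** *Step 1: moving preimages into the interior of $K$.* By Proposition 3 and (4), $R_\rho\varphi\in\mathcal F_L$ for every $\rho>0$, and
$$\varphi-\rho\,p\circ\nabla\varphi\le R_\rho\varphi\le\varphi.$$
Thus $R_\rho\varphi\to\varphi$ pointwise, and hence in $\mathcal V$, as $\rho\to0$. It is therefore enough to prove the assertion for $R_\rho\varphi$ with $\rho$ fixed, and we rename this function $\varphi$.

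By Proposition 3(c), (4) and Proposition 2, for every unit vector $\lambda\in K^*$ there is now a point $v_\lambda$ with
$$\nabla\varphi(v_\lambda)=\lambda,\qquad v_\lambda+\rho B\subseteq K,\qquad |v_\lambda|\le c:=1/\nu(\varphi).\tag{5}$$

*Step 2: the perturbation.* Let $d_K$ be the Euclidean distance to $K$ and $\Pi$ the Euclidean projection onto $K$. For $0<\tau<1$ put
$$\psi(v)=\varphi(v)+\frac{\tau^5}{2}|v|^2+\frac\tau2\,d_K(v)^2,\qquad \tilde\varphi=R_{\tau^3}\psi.$$
The function $d_K^2/2$ is convex and 2-homogeneous, and its gradient $v-\Pi v$ is 1-Lipschitz. Hence $\nabla\psi$ and $\nabla\tilde\varphi$ are $(L+2\tau)$-Lipschitz. As $\psi\ge\varphi$, Proposition 3 gives
$$\varphi-\tau^3p\circ\nabla\varphi\le R_{\tau^3}\varphi\le\tilde\varphi\le\psi.$$
Consequently $\tilde\varphi\to\varphi$ in $\mathcal V$ as $\tau\to0$.

*Step 3: no weight is lost.* Fix a unit vector $\lambda\in K^*$. The strongly convex function $f(v)=\psi(v)-\lambda^Tv$ has a unique minimizer $y$. With $h=y-\Pi y$, the optimality condition reads
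$$\nabla\varphi(y)+\tau^5y+\tau h=\lambda=\nabla\varphi(v_\lambda).$$
Multiplying by $y-v_\lambda$ and using the monotonicity of $\nabla\varphi$, we obtain
$$\tau h^T(y-v_\lambda)\le\tau^5y^T(v_\lambda-y)\le\tau^5c^2/4.$$

The projection onto a cone satisfies $h\in-K^*$ and $h^Ty=|h|^2$. By (5), the first of these relations gives $h^Tv_\lambda\le-\rho|h|$. Hence $h^T(y-v_\lambda)\ge\rho|h|$, and so
$$|h|\le\frac{\tau^4c^2}{4\rho}\le\tau^3$$
provided that $\tau\le4\rho/c^2$. This restriction does not depend on $\lambda$, and we impose it from now on. By (4),
$$z:=y+\tau^3T\lambda=\Pi y+\tau^3\big(T\lambda+\tau^{-3}h\big)\in K.$$
Proposition 3(c) yields $\nabla\tilde\varphi(z)=\lambda$. By homogeneity, $\tilde\varphi\in\mathcal F_{L+2\tau}$.

*Step 4: the preimages in $K$ are small.* Keep $\lambda,f,y,z$ as in Step 3, and let $v\in K$ satisfy $\nabla\tilde\varphi(v)=\lambda$. Since $\psi$ is strongly convex, $\psi^*$ is finite and differentiable, with $\nabla\psi^*(\lambda)=y$. The sum rule gives
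$$v\in\partial\big(\psi^*+\tau^3p+\delta_{K^*}\big)(\lambda)=z+\partial\delta_{K^*}(\lambda).$$
This means that $z=v+w$ with $w\in K$ and $\lambda^Tw=0$.

We compare $f(z)$ with $f(v)$. Both points lie in $K$, so the distance terms vanish. We have $\varphi(z)\ge\varphi(v)$ because $\nabla\varphi(v)\in K^*$, and $|z|^2\ge|v|^2+|w|^2$ by (3). Therefore
$$f(z)\ge f(v)+\frac{\tau^5}2|w|^2\ge f(y)+\frac{\tau^5}2|w|^2.$$
On the other hand, $\nabla f$ is $(L+2)$-Lipschitz and vanishes at $y$, so
$$f(z)\le f(y)+\frac{L+2}2\,\tau^6|T\lambda|^2.$$
Combining the two inequalities, we get
$$|v-z|=|w|\le(1+|e|^2)\sqrt{(L+2)\tau}.$$

Finally, let $v,v'\in K\cap B$ have the same gradient $\mu$ under $\tilde\varphi$. If $\mu=0$, then $v=v'=0$ by Proposition 2. Otherwise we apply the last estimate to $v/|\mu|$ and $v'/|\mu|$. Since $|\mu|\le L+2$, it follows that
$$\omega(\tilde\varphi)\le2(1+|e|^2)(L+2)^{3/2}\sqrt\tau.$$
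All the required properties hold for small $\tau$. □

We can now prove that complete norms exist, and that they approximate on $K$ any increasing gauge that is positive on $K\setminus\{0\}$. An example of such a gauge is $\gamma_0(v)=|\lambda_0^Tv|$ with $\lambda_0\in\operatorname{int}(K^*)$.

**Theorem 3.** (complete norm) *Let $K$ be a proper cone and let $0<\varepsilon<1$. Let $\gamma_0$ be a gauge that is $K$-increasing on $K$ and positive on $K\setminus\{0\}$. Then there is a norm $\gamma$ on $\mathbb R^k$ such that*

(i) *$J_\gamma$ exists and is Lipschitz continuous on $\mathbb R^k$;*

(ii) *$J_\gamma$ maps $K$ homeomorphically onto $K^*$, and $J_\gamma^{-1}(K^*)=K$;*

(iii) *$\gamma^2$ is strictly convex on $K$, and $\gamma$ is admissible and complete;*

(iv) *$(1-\varepsilon)\gamma_0\le\gamma\le(1+\varepsilon)\gamma_0$ on $K$.*

**Proof.** Put $q=\frac12\gamma_0^2+\delta_K$ and $\varphi_0=R_tq$ for some $t>0$. The function $q$ grows at least quadratically, so every $\lambda\in K^*$ belongs to $\partial q(v)$ for some $v\in K$. By Proposition 3 and (4), $\varphi_0\in\mathcal F_{1/t}$.

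Let $v\in\operatorname{int}(K)$ and $\mu\in\partial\gamma_0(v)$. By Remark 1, $\gamma_0(v)\mu\in K^*\cap\partial q(v)$. The length of this vector is at most a constant times $|v|$, because $\gamma_0$ is Lipschitz. Proposition 3(b), (c) and continuity now give a constant $c_0$, independent of $t$, with
$$\big|\varphi_0(v)-\tfrac12\gamma_0(v)^2\big|\le c_0t|v|^2\qquad\forall v\in K.\tag{6}$$

Take $0<\sigma<\nu(\varphi_0)$ and $L_0=1+1/t$, and set
$$\mathcal U=\Big\{\varphi\in\bigcup_{L<L_0}\mathcal F_L:\ \|\varphi-\varphi_0\|<\sigma\Big\}.$$
For every positive integer $j$, the set $\{\varphi\in\operatorname{cl}(\mathcal U):\omega(\varphi)<1/j\}$ is open in the complete metric space $\operatorname{cl}(\mathcal U)$. It is dense there by Proposition 4. Baire's theorem provides $\varphi\in\operatorname{cl}(\mathcal U)$ with $\omega(\varphi)=0$. By homogeneity, $\nabla\varphi$ is injective on $K$.

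We check that $\varphi\in\mathcal F_{L_0}$. Let $\varphi_j\in\mathcal U$ converge to $\varphi$. Convexity, the Lipschitz bound and the inclusion $\nabla\varphi_j(\mathbb R^k)\subseteq K^*$ pass to the limit. Given $\lambda\in K^*$, choose $v_j\in K$ with $\nabla\varphi_j(v_j)=\lambda$. Then $|v_j|\le|\lambda|/(\nu(\varphi_0)-\sigma)$, and any cluster point $v\in K$ satisfies $\nabla\varphi(v)=\lambda$.

Thus $\nabla\varphi:K\to K^*$ is a continuous bijection. As $|\nabla\varphi(v)|\ge\nu(\varphi)|v|$ on $K$, it is a homeomorphism. Invariance of domain, applied to this map and to its inverse, shows that it sends $\operatorname{int}(K)$ onto $\operatorname{int}(K^*)$.

Now define
$$\gamma(v)=\sqrt{2\varphi(v)+2\varphi(-v)}.$$
Its square is convex, even and 2-homogeneous, and by Proposition 2 it is positive outside the origin. Hence $\gamma$ is a norm. Its duality map $J_\gamma(v)=\nabla\varphi(v)-\nabla\varphi(-v)$ is Lipschitz, which is (i). Every point of $-K$ minimizes $\varphi$, so
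$$\gamma^2/2=\varphi\quad\text{and}\quad J_\gamma=\nabla\varphi\quad\text{on }K.$$
This gives the first part of (ii).

For the second part, let $J_\gamma(v)=\lambda\in K^*$ and take $v_0\in K$ with $\nabla\varphi(v_0)=\lambda$. The point $v$ minimizes the sum of the functions $y\mapsto\varphi(y)-\lambda^Ty$ and $y\mapsto\varphi(-y)$. The point $v_0$ minimizes each of them, so $v$ does too. Hence $\varphi(-v)=0$, i.e. $v\in K$.

To prove (iii), note that for distinct $v,v'\in K$ we have
$$\varphi(v')>\varphi(v)+\nabla\varphi(v)^T(v'-v).$$
Indeed, equality would make $v'$ a global minimizer of $y\mapsto\varphi(y)-\nabla\varphi(v)^Ty$, which would give $\nabla\varphi(v')=\nabla\varphi(v)$. So $\gamma^2$ is strictly convex on $K$. Taking $v'=v+w$ with $w\in K\setminus\{0\}$ shows that $\gamma$ is admissible. Since
$$W(\{\gamma\})=J_\gamma(\operatorname{int}(K))=\operatorname{int}(K^*),$$
it is complete by Theorem 1.

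By (6) and Euler's identity, $|\gamma(v)^2-\gamma_0(v)^2|\le(2c_0t+\sigma)|v|^2$ on $K$. As $\gamma_0$ is positive on $K\setminus\{0\}$, (iv) follows by choosing first $t$ and then $\sigma$ small enough. □

**Remark 2.** The semi-inner product (cf. [14]) associated with $\gamma$ is $[w,v]=J_\gamma(v)^Tw$. Assertion (ii) implies
$$K=\{v\in\mathbb R^k:[w,v]\ge0\ \ \forall w\in K\}.$$
In this sense every proper cone is self-dual with respect to an admissible norm with a Lipschitz duality map.

**Theorem 4.** (strong duality) *Let $\gamma$ be a norm given by Theorem 3, and let $(P_v)$ satisfy $(CQ)$. For $\bar x\in\mathcal A$ with $F(\bar x)\in\operatorname{int}(D)$ the following are equivalent:*

(i) *$F(\bar x)\in Z(\mathcal S)$ for some family $\mathcal S$ of convex $K$-strongly increasing functions on $D$;*

(ii) *$\bar x$ is properly efficient;*

(iii) *$\bar x$ minimizes $\gamma(F(\cdot)-a)$ on $\mathcal A$ for some $a\in b-K$;*

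(iv) *the dual problem generated by $\mathcal S_{\{\gamma\}}$ has an efficient solution with value $F(\bar x)$.*

**Proof.** Proposition 1 gives (i)⇒(ii), completeness gives (ii)⇒(iii), and [4, Theorem 4] gives (iii)⇒(iv). The implication (iv)⇒(i) is immediate. □

## 4 Special cases: lower bounds for some classes of gauges

We now ask whether the norm in Theorem 3 can be taken from a smaller class, allowing several gauges in place of one. The lower bounds hold under a requirement weaker than completeness.

**Definition 5.** A family $\Gamma$ of admissible gauges is *almost complete* if $W(\Gamma)$ is dense in $K^*$.

If $\Gamma$ is not almost complete, then by Theorem 1 it misses a non-empty relatively open set of properly efficient solutions of $(P_B)$. By Proposition 1(a), the values of these solutions are not even feasible for the dual problem.

### 4.1 Ellipsoidal and block norms

Let $\gamma(v)=(v^TQv)^{1/2}$ with $Q$ symmetric and positive definite. Remark 1 and an expansion of $\gamma(v+w)^2$ show that $\gamma$ is admissible exactly when $QK\subseteq K^*$. In that case $W(\{\gamma\})=Q\operatorname{int}(K)$, so $\gamma$ is complete exactly when $QK=K^*$. In particular, the condition $K\subseteq K^*$ in [4, Remark 9] makes the Euclidean norm admissible, but this norm is complete only if $K=K^*$.

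A block norm, i.e. a norm with a polyhedral unit ball, has finitely many different subdifferentials. If it is admissible, those occurring on $\operatorname{int}(K)$ are compact subsets of $\operatorname{int}(K^*)$. For a finite family $\Gamma$ of such norms, $W(\Gamma)\cup\{0\}$ is therefore closed and contains no non-zero boundary point of $K^*$. Thus no finite family of admissible block norms is almost complete, whatever the proper cone.

**Remark 3.** Countably many ellipsoidal norms always suffice. Let $P$ be the orthogonal projection onto $e^\perp$ and let $\lambda\in\operatorname{int}(K^*)$. For small $\varepsilon>0$, the positive definite matrix $Q=\lambda\lambda^T+\varepsilon P$ satisfies $QK\subseteq K^*$ and $Qe=(\lambda^Te)\lambda$. The open sets $Q\operatorname{int}(K)$ obtained in this way cover $\operatorname{int}(K^*)$, and a countable subcover yields a complete family.

### 4.2 Twice continuously differentiable gauges

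From here on, a gauge is said to be of class $C^1$, of class $C^2$ or real analytic if it has this property on an open set containing $K\setminus\{0\}$. Note that $J_\gamma(0)=0$ for every gauge. *Measure* means the $(k-1)$-dimensional Hausdorff measure.

**Proposition 5.** *Let $\Gamma$ be a finite almost complete family of admissible $C^1$ gauges. Then each $J_\gamma$, $\gamma\in\Gamma$, maps closed (not necessarily convex) subcones of $K$ onto closed subcones of $K^*$, and*
$$\operatorname{bd}(K^*)\subseteq\bigcup_{\gamma\in\Gamma}J_\gamma(\operatorname{bd}(K)).$$

**Proof.** The map $J_\gamma$ is continuous and positively homogeneous on $K$. By Remark 1 it sends $\operatorname{int}(K)$ into $\operatorname{int}(K^*)$, and hence $K$ into $K^*$. It has no zero in $K\setminus\{0\}$, because $J_\gamma(v)^Tv=\gamma(v)^2$. The image of a closed subcone is thus generated by a compact set not containing the origin, so it is closed.

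The finite union of the sets $J_\gamma(K)$ is closed and contains $W(\Gamma)$. It therefore equals $K^*$. Boundary points of $K^*$ have no preimages in $\operatorname{int}(K)$, which proves the inclusion. □

Call $\lambda\in K^*\setminus\{0\}$ a *ridge point* if it is orthogonal to two linearly independent elements of $K$. We show that ridge points are critical values of the duality maps on the boundary of $K$. A critical point argument of a similar kind is used by Hoisington (cf. [11]) to restrict the Gauss images of smooth convex surfaces.

**Theorem 5.** (optimality of $C^{1,1}$) *Let $k\ge3$.*

(a) *Suppose that $\operatorname{bd}(K)\setminus\{0\}$ is a $C^1$ hypersurface and that the ridge points are dense in $\operatorname{bd}(K^*)$. Then no finite family of admissible $C^2$ gauges is almost complete.*

(b) *The cones satisfying the hypotheses of (a) are dense among the proper cones in $\mathbb R^k$, with respect to the Hausdorff distance of their intersections with $B$.*

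**Proof.** (a) Suppose that $\Gamma$ is such a family, and put $\Sigma=\operatorname{bd}(K)\setminus\{0\}$. For $\gamma\in\Gamma$, let $\Sigma_\gamma$ be the set of points where the $C^1$ map $J_\gamma|_\Sigma$ has rank less than $k-1$. The derivative of $J_\gamma$ and the tangent space of $\Sigma$ are continuous on $\Sigma$ and constant along rays. Hence $\Sigma_\gamma\cup\{0\}$ is a closed cone. By Proposition 5, the set
$$E=\{0\}\cup\bigcup_{\gamma\in\Gamma}J_\gamma(\Sigma_\gamma)$$
is closed. By the area formula [9, Theorem 3.2.3], the image of the set on which the Jacobian vanishes has measure zero. So $E$ has measure zero.

Let $\lambda$ be a ridge point, orthogonal to the independent vectors $w_1,w_2\in K$. By Proposition 5, $\lambda=J_\gamma(v)$ for some $\gamma\in\Gamma$ and $v\in\Sigma$. The functions $w_1^TJ_\gamma$ and $w_2^TJ_\gamma$ are non-negative on $\Sigma$ and vanish at $v$. Their derivatives along $\Sigma$ therefore vanish at $v$. Hence the range of the differential of $J_\gamma|_\Sigma$ at $v$ is orthogonal to $w_1$ and $w_2$, and it has dimension at most $k-2$. This shows that $\lambda\in E$.

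Since $E$ is closed and the ridge points are dense, $\operatorname{bd}(K^*)\subseteq E$. This is impossible, because $\operatorname{bd}(K^*)$ has positive measure.

(b) Let $K_0$ be a proper cone. The hypotheses of (a) are invariant under linear changes of coordinates. We may thus assume that
$$K_0^*=\{(r,u)\in\mathbb R\times\mathbb R^{k-1}:r\ge N_0(u)\},$$
where $N_0$ is sublinear and positive outside the origin. Take a dense sequence $(u_j)$ in the unit sphere of $\mathbb R^{k-1}$. For $\varepsilon>0$ put
$$N(u)=N_0(u)+\varepsilon\Big(|u|+\sum_{j\ge1}2^{-j}|u_j^Tu|\Big).$$
Define $K$ by $K^*=\{(r,u):r\ge N(u)\}$. Then
$$K=\{(r,y):r\ge\sigma_U(-y)\},$$
where $\sigma_U$ is the support function of $U=\{u:N(u)\le1\}$. As $\varepsilon\to0$, $N/N_0\to1$ uniformly outside the origin, so $K$ converges to $K_0$.

Because of the term $|u|$, the triangle inequality for $N$ is strict unless the two vectors lie on one ray. Thus $U$ is strictly convex, and $\sigma_U$ is of class $C^1$ outside the origin. Hence $\operatorname{bd}(K)\setminus\{0\}$ is a $C^1$ hypersurface.

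If $u\ne0$ is orthogonal to some $u_j$, then $N$ has two different subgradients $\xi_1,\xi_2$ at $u$. The vectors $(1,-\xi_1)$ and $(1,-\xi_2)$ are independent, belong to $K$ and are orthogonal to $(N(u),u)$. So $(N(u),u)$ is a ridge point. Such vectors $u$ are dense in $\mathbb R^{k-1}$, since $k-1\ge2$. □

**Remark 4.** For the cones in Theorem 5, one norm of class $C^{1,1}$ is complete, whereas the smallest complete family of $C^2$ gauges is countably infinite (see Remark 3). Such cones occur arbitrarily close to $\mathbb R^k_+$. The restriction $k\ge3$ is necessary, since every proper cone in the plane is a linear image of $\mathbb R_+^2$ and so has a complete ellipsoidal norm.

### 4.3 Analytic gauges and gauges with positive curvature

For two smaller classes of gauges there are obstructions already among the polyhedral cones.

**Theorem 6.** (polyhedral cones) *Let $K$ be a polyhedral proper cone with $f$ facets and $r$ extreme rays, and let $\Gamma$ be an almost complete family of admissible gauges.*

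(a) *If all members of $\Gamma$ are real analytic, then $|\Gamma|\ge r/f$.*

(b) *If all members of $\Gamma$ are of class $C^2$ and the Hessians of their squares are positive definite on $K\setminus\{0\}$, then $|\Gamma|\ge f/r$.*

**Proof.** We may assume that $\Gamma$ is finite. Recall that $K^*$ has $r$ facets and $f$ extreme rays.

(a) Let $\Psi=K^*\cap w^\perp$ be a facet of $K^*$. By Proposition 5 there are $\gamma\in\Gamma$ and a facet $\Phi$ of $K$ such that $J_\gamma(\Phi)\cap\Psi$ has positive measure. The map $J_\gamma$ is locally Lipschitz on $K\setminus\{0\}$, so $w^TJ_\gamma$ vanishes on a subset of $\operatorname{ri}(\Phi)$ of positive measure. Being analytic, it vanishes on all of $\operatorname{ri}(\Phi)$. By continuity, $J_\gamma(\Phi)\subseteq\Psi$.

Different facets of $K^*$ meet in a set of measure zero, so different facets $\Psi$ require different pairs $(\gamma,\Phi)$. Hence $|\Gamma|f\ge r$.

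(b) Let $\lambda$ generate an extreme ray of $K^*$. By Proposition 5, $\lambda=J_\gamma(v)$ for some $\gamma\in\Gamma$ and some $v\ne0$ in the relative interior of a face $\Phi$ of $K$. For each $w\in K\cap\lambda^\perp$, the function $w^TJ_\gamma$ attains its minimum over $\Phi$ at $v$. These vectors $w$ span $\lambda^\perp$, so the derivative of $J_\gamma$ at $v$ maps the linear hull of $\Phi$ into $\mathbb R\lambda$. This derivative is injective, whence $\dim\Phi=1$.

Every extreme ray of $K^*$ is therefore the image of an extreme ray of $K$ under some $J_\gamma$. Hence $|\Gamma|r\ge f$. □

For $1\le p\le\infty$ let $K_p=\{(r,y)\in\mathbb R\times\mathbb R^{k-1}:r\ge\|y\|_p\}$. The cone $K_\infty$ has $2(k-1)$ facets and $2^{k-1}$ extreme rays, and for $K_1$ these numbers are interchanged.

**Corollary 1.** *For $K_\infty$, every almost complete family of admissible real analytic gauges has at least $2^{k-2}/(k-1)$ members. The same bound holds for $K_1$ and the gauges in Theorem 6(b).*

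**Example 1.** Let $1<p<\infty$ and $1/p+1/p'=1$, so that $K_p^*=K_{p'}$. The gradient of the strictly convex function $\frac1p\|\cdot\|_p^p$ replaces each coordinate $v_i$ by $\operatorname{sign}(v_i)|v_i|^{p-1}$. It is a homeomorphism of $\mathbb R^k$ that maps $K_p$ onto $K_{p'}$. Hence the $l^p$ norm is admissible and complete for $K_p$. For even $p$ one real analytic norm is thus enough, while the limiting cone $K_\infty$ requires exponentially many.

## 5 Conclusions

For a proper ordering cone and convex problems bounded from below, the norm scalarization of [4] loses nothing against the general scalarization at interior points of the domain, provided that the norm is suitably chosen. One norm, depending only on the cone, reaches all properly efficient solutions and all interior dual values. It can be chosen with a Lipschitz duality map. In dimension at least three this is the best general statement on the usual smoothness scale, since for a dense set of cones every finite family of admissible $C^2$ gauges misses an open set of properly efficient solutions of a problem over a ball.

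The proof of Theorem 3 gives no closed formula for the norm. We do not know whether the inverse of the duality map can always be made Lipschitz on $K^*$ as well, nor whether the bounds in Corollary 1 have the optimal order.
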